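# Sharp adaptive testing for additivity against interactions of low rank

Claude

*Autonomous unpublished manuscript*

**Abstract** We study tests of additivity in Gaussian regression on a regular lattice, with known noise level and arbitrary main effects. The interaction is smooth, periodic, and a sum of at most $R$ products of univariate functions. For fixed $R$ we find the minimax rate over every Besov ball $B^s_{p,q}$ with $sp>d$, and attain it adaptively at no cost. In the parameter range of Abramovich, De Feis and Sapatinas, this rate is polynomially faster than theirs unless $d=2$ and $p\ge2$. For $d=2$ and Sobolev smoothness $s>1$, the adaptive rate is $(\min\{R,\sqrt{\ln\ln n}\}/n)^{s/(2s+1)}$ for every sequence of ranks. When $R=o(\sqrt{\ln\ln n})$ we also find the exact constant. Below it every adaptive test is asymptotically powerless. Above it a single polynomial-time spectral test is consistent.

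**Keywords** Adaptation · Additive models · Besov spaces · Low rank · Minimax testing · Sharp threshold

## 1 Introduction

Suppose that a response is recorded on a lattice of $n=m^d$ points, with $m$ a power of two:

$$y(\mathbf x)=f(\mathbf x)+\sigma\varepsilon(\mathbf x),\qquad \mathbf x\in\{0,1/m,\dots,(m-1)/m\}^d,\quad d\ge2. \tag{1}$$

The errors are independent $N(0,1)$ variables and $\sigma$ is known. Write

$$f(\mathbf x)=\mu+\sum_{l=1}^d f_l(x_l)+f_0(\mathbf x), \tag{2}$$

where the *interaction* $f_0$ is continuous and orthogonal in $L^2([0,1]^d)$ to all additive functions. Additivity is the hypothesis $f_0\equiv0$.

Abramovich, De Feis and Sapatinas (2009), henceforth ADS, tested this hypothesis against $f_0\in B^s_{p,q}(M)$, $\|f_0\|_2\ge\rho_n$, for $sp>d$ and $s>d/4$. Put

$$p'=\min(p,2),\qquad \kappa=1/p'-1/2,\qquad s'=s-d\kappa,\qquad s''=s-d\kappa/2 .$$

Their non-adaptive and adaptive rates are

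$$r_n=n^{-2s''/(4s''+d)}\qquad\text{and}\qquad r_n(\ln\ln n)^{s'/(4s''+d)}. \tag{3}$$

The iterated logarithm is the price of adaptation discovered by Spokoiny (1996). Later minimax tests of structure include those of Comminges and Dalalyan (2013) and Aston et al. (2019). Exact constants for detection over ellipsoids can be found in Ermakov (1990), Ingster and Suslina (2003) and Ji and Nussbaum (2012).

These results put no restriction on the *rank* of the interaction, that is, the smallest $R$ for which

$$f_0(\mathbf x)=\sum_{k=1}^R\prod_{l=1}^d h_{kl}(x_l).$$

Yet low rank is the classical form of non-additivity (Tukey 1949; Mandel 1971; Johnson and Graybill 1972). It also runs through the simulations of ADS: their functions $m_6$, $m_{11}$ and $m_{12}$ have interactions of rank one, and $m_8$ and $m_9$ of rank at most four. We ask how far (3) can be improved against such alternatives, and obtain three answers.

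First, for fixed $R$ and $sp>d$, the minimax rate is

$$\rho_n^*=\max\{n^{-s_*/(2s_*+1)},\,n^{-s/d}\},\qquad s_*=s-(d-2)\kappa, \tag{4}$$

and adaptation is free. Second, for $d=2$ and Sobolev balls with $s>1$, where (4) equals $r_n$, the adaptive rate in (3) can be improved if and only if $R=o(\sqrt{\ln\ln n})$. Third, for all such ranks this bivariate problem has a sharp detection threshold, which we compute.

The closest earlier work concerns spiked matrices and tensors. The phase transition of the largest eigenvalue goes back to Baik et al. (2005). For testing below it, see Onatski et al. (2014) and Montanari et al. (2015), whose second moment method we follow. Zhang and Mondelli (2024) found the weak recovery threshold for a random rank-one signal with known row and column covariances. Our taper is their preprocessing, taken at its critical point. Sparse signals of rank one were treated by Butucea and Ingster (2013), Choo and d'Orsi (2021) and Luo and Zhang (2022).

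Here the signal is an arbitrary member of a smoothness ball. Its components may have different frequency profiles and may cancel after tapering. The main new tool is a deterministic inequality (Lemmas 4 and 5), which shows that scalar tapers nevertheless reach the exact threshold at every rank in question.

Section 2 formulates the problem and Sect. 3 presents the tests. Sections 4 and 5 contain examples and remarks. All proofs are in the Appendix.

## 2 Formulations and definitions

### 2.1 Testing against interactions of low rank

For a test $\phi$, let $\alpha(\phi)$ be the supremum of its rejection probability over additive $f$. Let $\beta(\phi;R,\mathcal B,\rho)$ be the supremum of its acceptance probability over all $f$ with

$$f_0\in\mathcal B,\qquad \operatorname{rank}f_0\le R,\qquad \|f_0\|_2\ge\rho .$$

Besov balls are periodic and are normed by the coefficients in a sufficiently regular, compactly supported wavelet basis. For arrays, $\|\cdot\|_p$ is the entrywise norm and $\|\cdot\|_{\rm op}$ the spectral norm. The diagonal matrix with diagonal $g$ is $D_g$.

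**Definition 1** We call $\rho_n$ the minimax rate if two conditions hold.

(i) $\inf_\phi\{\alpha(\phi)+\beta(\phi;R,\mathcal B,\rho_n')\}\to1$ whenever $\rho_n'=o(\rho_n)$.

(ii) Any prescribed positive error probabilities are asymptotically attainable at separation $c\rho_n$ for some $c$.

**Theorem 1** *Fix $d\ge2$, $R\ge1$, $M>0$, $1\le p,q\le\infty$ and $s>d/p$. The minimax rate for $\mathcal B=B^s_{p,q}(M)$ in model (1)–(2) is $\rho_n^*$, given by (4).*

*Remark 1* We have $s_*/2=s'/2+\kappa$ and $s''/d=s'/d+\kappa/2$. It follows that, for $s>d/4$, the rate $\rho_n^*$ is polynomially faster than $r_n$ unless $d=2$ and $p\ge2$. In that case $r_n$ cannot be improved even against a single product.

### 2.2 Discrete multiwavelet coefficients

We use tensor products of a univariate basis, so that additive functions occupy coordinates of their own. The basis is a discrete version of that of Alpert (1993).

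Fix a power of two $r\ge4$. For $N=1,2,4,\dots,m/r$, let $V_N\subset\mathbb R^m$ consist of the vectors that are polynomials of degree less than $r$ on each of the $N$ dyadic intervals. Choose an orthonormal basis $e_1,\dots,e_m$ such that $e_1$ is constant and the first $rN$ vectors span $V_N$. The vectors spanning $V_{2N}\ominus V_N$ are supported on the $N$ intervals, $r$ on each. Then

$$Z_{\mathbf i}=\sigma^{-1}\langle y,e_{i_1}\otimes\cdots\otimes e_{i_d}\rangle=\Theta_{\mathbf i}+\Xi_{\mathbf i},$$

with independent standard normal $\Xi_{\mathbf i}$.

Split $[rN]=\{1,\dots,rN\}$ into $\{1\}$, $\{2,\dots,rN/2\}$ and the upper half. A *box of scale $N$* is a product $B=I_1\times\cdots\times I_d$ of these sets in which at least two factors differ from $\{1\}$. For $N\ge2$ we also require that some factor be the upper half.

There are at most $3^d$ boxes of each scale. Together they partition the coordinates orthogonal to the additive arrays. Each $\Theta_B$ depends only on $f_0$, and is a sum of at most $\operatorname{rank}f_0$ outer products.

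### 2.3 Discrete Fourier coefficients

Exact constants require a specific norm. Let $d=2$, $\varphi_{2k-1}(x)=\sqrt2\cos2\pi kx$, $\varphi_{2k}(x)=\sqrt2\sin2\pi kx$ and $\omega_i=\lceil i/2\rceil$. The Sobolev ball $W^s(M)$ consists of the interactions $f_0=\sum_{i,j\ge1}\theta_{ij}\varphi_i\otimes\varphi_j$ with

$$\sum_{i,j}\{(2\pi\omega_i)^{2s}+(2\pi\omega_j)^{2s}\}\theta_{ij}^2\le M^2 .$$

This is the case $p=q=2$, in which $sp>d$ reads $s>1$. When working with $W^s(M)$ we put

$$Z_{ij}=\frac1{\sigma\sqrt n}\sum_{\mathbf x}y(\mathbf x)\varphi_i(x_1)\varphi_j(x_2),\qquad 1\le i,j\le m-2 .$$

Again $Z=\Theta+\Xi$ with standard Gaussian $\Xi$. The main effects drop out, and $\operatorname{rank}\Theta\le\operatorname{rank}f_0$.

## 3 Main results

### 3.1 An adaptive minimax test for bounded rank

For every nonempty index set $S$, fix a $1/2$-net of the nonnegative unit vectors supported on $S$. It is to consist of at most $5^{|S|}$ such vectors. Let $\mathcal U_k(I)$ be the union of these nets over $S\subseteq I$ with $|S|\le k$.

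Take a box $B$ of scale $N$, a direction $l$, an integer $k\le rN$, and vectors $u_j\in\mathcal U_k(I_j)$ for $j\ne l$. Let $Z_B[\mathbf u]\in\mathbb R^{I_l}$ be the contraction of $Z_B$ with these vectors. The test $\phi_n^a$ rejects if, for some such choice,

$$\|Z_B[\mathbf u]\|_2^2-|I_l|>2\sqrt{rNx}+2x,\qquad x=dk\ln(5erN/k)+2\ln n. \tag{5}$$

It thus searches for sparse factors in all directions but one, and sums squares in the remaining one. It does not depend on $s,p,q,M$ or $R$.

**Theorem 2** *Fix $R$ and $M$. Let $\mathcal T$ be a compact set of pairs $(s,1/p)$ with $1\le p\le\infty$ and $d/p<s<r$. There is a constant $c$ such that*

$$\alpha(\phi_n^a)\to0,\qquad \sup_{\mathcal T}\,\sup_q\,\beta(\phi_n^a;R,B^s_{p,q}(M),c\rho_n^*)\to0 .$$

### 3.2 A sharp adaptive test in two dimensions

Let $d=2$ and fix $1<s_1<s_2$. For $s\in[s_1,s_2]$ put $\nu=1/(4s+1)$ and

$$\chi(x)=(1-x)_+,\qquad \psi(x)=\begin{cases}x-\nu,&0\le x\le1,\\ (1-\nu)\{1-(x-1)/\nu\}_+,&x>1.\end{cases}$$

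Given a bandwidth $b$, we also write $\chi$ and $\psi$ for the vectors of values at $x_i=(\omega_i/b)^{2s}$. A *weight* is a vector $|\chi\cos\gamma+\psi\sin\gamma|$, rescaled to unit Euclidean norm.

For two weights $g,g'$ with the same $(s,b)$, define

$$a_i=\frac{g_i}{1+\|g'\|_1g_i},\qquad a_j'=\frac{g_j'}{1+\|g\|_1g_j'},\qquad T(g,g')=\|D_a^{1/2}ZD_{a'}^{1/2}\|_{\rm op}.$$

Let $b$ run over the integers in $[\ln^4n,m/4]$. Let $s\in[s_1,s_2]$ and the two angles in $[0,\pi]$ run over the multiples of $1/n$. The spectral test is

$$\phi_n^\circ=\mathbf 1\{\max T(g,g')>1+1/\ln n\}.$$

It computes $O(n^4)$ singular values and needs no knowledge of $s$, $M$ or $R$. Its threshold is

$$\rho_n^\circ(s)=\left(\frac{(4s+1)M^2}{2}\right)^{\frac1{4s+2}}\left(\frac{(4s+1)\,\sigma^2R}{2\pi(2s+1)\,n}\right)^{\frac s{2s+1}}. \tag{6}$$

**Theorem 3** *Let $d=2$. Fix $M>0$ and $\epsilon\in(0,1)$, and let $R=R_n\ge1$.*

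*(i) If $R\le\ln n$, then $\alpha(\phi_n^\circ)\to0$ and*

$$\sup_{s_1\le s\le s_2}\beta(\phi_n^\circ;R,W^s(M),(1+\epsilon)\rho_n^\circ(s))\to0 .$$

*(ii) If $R=o(\sqrt{\ln\ln n})$, then*

$$\inf_\phi\Big\{\alpha(\phi)+\sup_{s_1\le s\le s_2}\beta(\phi;R,W^s(M),(1-\epsilon)\rho_n^\circ(s))\Big\}\to1 .$$

*(iii) If $R$ and $s>1$ are fixed, then every sequence of tests with $\alpha(\phi_n)\to0$ satisfies $\beta(\phi_n;R,W^s(M),(1-\epsilon)\rho_n^\circ(s))\to1$.*

*Remark 2* By (i) and (iii), at fixed rank, knowing $(s,M,R)$ does not lower the threshold for consistent testing even by a constant factor. Without a rank constraint there is no such threshold on the scale $r_n$: the minimax errors stay positive at every fixed multiple of $r_n$ (Ermakov 1990).

### 3.3 The price of adaptation at every rank

**Theorem 4** *Let $d=2$, fix $M>0$, and let $R=R_n\ge1$ be arbitrary. Put*

$$\bar\rho_n(s)=\left(\frac{\min\{R,\sqrt{\ln\ln n}\}}{n}\right)^{s/(2s+1)}.$$

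*Then*

$$\inf_\phi\Big\{\alpha(\phi)+\sup_{s_1\le s\le s_2}\beta(\phi;R,W^s(M),c\bar\rho_n(s))\Big\}$$

*tends to one for sufficiently small $c>0$ and to zero for sufficiently large $c$. The second conclusion is achieved by a polynomial-time test that depends on neither $M$ nor $R$.*

For $R\ge\sqrt{\ln\ln n}$ this is exactly the adaptive rate in (3). Interactions of rank $\sqrt{\ln\ln n}$ therefore already force the whole penalty.

## 4 Examples

The table gives the exponent $\tau$ in the rate $n^{-\tau}$.

| $(d,p,s)$ | Unrestricted rank, (3) | Bounded rank, (4) |
|---|---|---|
| $(2,2,2)$ | $2/5$ | $2/5$ |
| $(2,1,3)$ | $5/12$ | $3/7$ |
| $(4,2,3)$ | $3/8$ | $3/7$ |
| $(4,1,5)$ | $2/5$ | $4/9$ |
| $(6,\infty,2)$ | $2/7$ | $1/3$ |

For $p<2$, the hardest interactions oscillate in two variables and are localized in the other $d-2$. This explains the form of $s_*$. In the last row the obstacle is the lattice, on which a product can vanish identically.

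## 5 Concluding remarks

A bound on the rank improves the exponent in (3), except for spatially homogeneous bivariate interactions. In the bivariate Sobolev case it reduces the price of adaptation instead, and for small ranks (6) is the exact limit of the improvement.

The test $\phi_n^a$ is an exhaustive search, and we do not claim that (4) is always attainable in polynomial time. We have not determined the exact constant for ranks of order $\sqrt{\ln\ln n}$ or more, nor the rates for growing rank when $p<2$ or $d\ge3$. All results are asymptotic, and no simulations were run.

## Appendix

The constants $c,C$ may change from line to line. We use Gaussian concentration, the Gaussian Poincaré inequality and Slepian's lemma (Davidson and Szarek 2001; Boucheron et al. 2013). We also use two standard bounds.

- The smallest singular value of a standard Gaussian $k\times R$ matrix, $k\ge R$, has mean at least $\sqrt k-\sqrt R$ (Davidson and Szarek 2001).
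- A chi-square variable with $k$ degrees of freedom exceeds $k+2\sqrt{kx}+2x$ with probability at most $e^{-x}$ (Laurent and Massart 2000).

### Proof of Theorem 1

The upper bound follows from Theorem 2. For lower bounds we set the additive part to zero. If $L$ is the likelihood ratio of a mixture of alternatives to $f=0$, every test satisfies

$$\alpha+\beta\ge1-\tfrac12(\mathbb E_0L^2-1)^{1/2},\qquad 1-\beta\le(\alpha\,\mathbb E_0L^2)^{1/2}. \tag{7}$$

Moreover $\mathbb E_0L^2=\mathbb E\exp\{\sigma^{-2}\sum_{\mathbf x}f_0(\mathbf x)\tilde f_0(\mathbf x)\}$, where a tilde denotes an independent copy.

**Lemma 1** *Let $O,O'$ be independent random $R\times R$ matrices. Suppose that $\mathbb E e^{\langle W,O\rangle}\le e^{\varsigma\|W\|_2^2/2}$ for all $W$, and likewise for $O'$. If $\lambda^2\varsigma<1$, then*

$$\mathbb E\exp(\lambda^2\langle O,O'\rangle)\le(1-\lambda^4\varsigma^2)^{-R^2/2}.$$

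*Proof of Lemma 1* Let $G$ be an independent standard Gaussian matrix. The left side is at most

$$\mathbb E e^{\lambda^4\varsigma\|O'\|_2^2/2}=\mathbb E e^{\lambda^2\sqrt\varsigma\langle G,O'\rangle}\le\mathbb E e^{\lambda^4\varsigma^2\|G\|_2^2/2}=(1-\lambda^4\varsigma^2)^{-R^2/2}.\qquad\square$$

Put $N_*=n^{1/(2s_*+1)}$, and let $N$ be the largest power of two not exceeding $\min(N_*,m)$. Then $N^{-s_*}\asymp\rho_n^*$. Indeed, $s_*=s$ for $p\ge2$, while $s\ge s_*>d/2$ for $p<2$.

Take a nonzero smooth function $\zeta$ with integral zero and compact support in $(0,1)$. For $l=1,2$ let

$$h_l(x)=\sum_{k=0}^{N-1}\xi_{lk}\zeta(Nx-k),$$

with independent random signs $\xi_{lk}$. For $l\ge3$ let $h_l(x)=\zeta(Nx)$ if $p<2$, and $h_l=1$ otherwise. Set $f_0=\rho\bigotimes_l h_l/\|h_l\|_2$, where $\rho=o(\rho_n^*)$. Two factors have mean zero, so $f_0$ is an interaction. It has rank one and norm $\rho$.

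Derivatives of order $k$ have $L^p$ norm at most $C_kN^k\|f_0\|_p$. Interpolation gives

$$\|f_0\|_{B^s_{p,q}}\le CN^s\|f_0\|_p\le C\rho N^{s_*}\to0 .$$

Furthermore, $\sigma^{-2}\sum_{\mathbf x}f_0\tilde f_0=\lambda^2O_1O_2$, where $O_l=N^{-1}\sum_k\xi_{lk}\tilde\xi_{lk}$ and $\lambda^2\le Cn\rho^2$. If $N=m$, then $f_0$ vanishes on the lattice and $\lambda=0$. Otherwise $N\asymp N_*$ and $\lambda^2=o(N)$. Lemma 1 with $\varsigma=1/N$ gives $\mathbb E_0L^2\to1$, and (7) completes the proof. $\square$

### Proof of Theorem 2

All constants here are uniform over $\mathcal T$.

**Lemma 2** *If $f_0\in B^s_{p,q}(M)$ and $d/p<s<r$, then every box of scale $N$ satisfies $\|\Theta_B\|_{p'}\le C\sqrt n\,N^{-s'}$. Moreover,*

$$\Big(\sum_B\|\Theta_B\|_2^2\Big)^{1/2}\ge\sqrt n\,\big(c\|f_0\|_2-Cn^{-s'/d}\big).$$

*Proof of Lemma 2* For a dyadic cube $Q$ of side $1/N$, let $\delta_Q$ be the uniform distance on $Q$ from $f_0$ to the polynomials of degree less than $r$. We bound the $\ell_p$ norm of $(\delta_Q)$ from the wavelet expansion of $f_0$.

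A level with $2^j\ge N$ contributes at most $C2^{j(d/p-s)}$. By Taylor's formula, a level with $2^j<N$ contributes at most $C(2^j/N)^{r-d/p}2^{j(d/p-s)}$. Summing, and using Hölder's inequality if $p>2$, we get

$$\|(\delta_Q)\|_{p'}\le CN^{d/p'-s}. \tag{8}$$

For $N=1$ the first claim follows from $\|f_0\|_\infty\le C$. For $N\ge2$, subtract the approximating polynomials on cubes of side $2/N$. This leaves $\Theta_B$ unchanged. In an orthonormal basis of $V_N^{\otimes d}$ localized on cubes of side $1/N$, the remainder has boundedly many coefficients per cube, each at most $C\sqrt n\,N^{-d/2}\delta_Q$. By (8), their $\ell_{p'}$ norm is at most $C\sqrt n\,N^{-s'}$.

It remains to change basis. A vector $e_i$ attached to an interval of length $1/N'$ is bounded by $C\sqrt{N'/m}$. A localized basis vector of $V_N$ thus has inner product at most $C\sqrt{N'/N}$ with it, and meets $O(1)$ such vectors for each dyadic $N'\le N$. The change of basis is therefore bounded on $\ell_1$ and on $\ell_2$. So is its $d$th tensor power, which is then bounded on $\ell_{p'}$.

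For the second claim take $N=m/r$. Let $\mathcal I$ be tensor Lagrange interpolation at the $r^d$ lattice points of each cube, and let $a$ be the additive array nearest to $f_0$ on the lattice. Since $\mathcal Ia$ is additive,

$$\|f_0\|_2\le\|f_0-\mathcal If_0\|_2+\|\mathcal I(f_0-a)\|_2\le\frac C{\sqrt n}\Big\{\|(\delta_Q)\|_2+\Big(\sum_B\|\Theta_B\|_2^2\Big)^{1/2}\Big\}.$$

Now apply (8). $\square$

**Lemma 3** *Let $\Theta\ne0$ be a sum of $R$ outer products on $I_1\times\cdots\times I_d$. There are $l$, $k\le\max_j|I_j|$ and $u_j\in\mathcal U_k(I_j)$, $j\ne l$, such that*

$$\|\Theta[\mathbf u]\|_2\ge c\|\Theta\|_2,\qquad k^{2\kappa}\le C\|\Theta\|_{p'}/\|\Theta\|_2 .$$

*The constants depend only on $d$ and $R$.*

*Proof of Lemma 3* Normalize $\|\Theta\|_2=1$. In direction $j$, take a matrix whose orthonormal columns span the factors. Write its $i$th row as $a_j(i)v_j(i)$, with $a_j(i)\ge0$ and $v_j(i)$ a unit vector. Then $\|a_j\|_2^2\le R$ and

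$$\Theta_{\mathbf i}=G(v_1(i_1),\dots,v_d(i_d))\prod_ja_j(i_j),$$

where $G$ is a multilinear form of Frobenius norm one.

Define $\eta$ by $4d^2\eta^2R^d=1/2$, and cut each unit sphere into boundedly many sets of diameter at most $\eta$. This cuts the index set into product cells, on each of which $G$ varies by at most $d\eta$. The cells where $|G|\le2d\eta$ throughout carry at most half of $\|\Theta\|_2^2$. Hence some other cell carries at least a fixed fraction. On that cell $G$ has constant sign and $\gamma/2\le|G|\le\gamma$ for some $\gamma$.

Restrict the $a_j$ to this cell and put $t_j=\|a_j\|_{p'}/\|a_j\|_2\ge1$. We have

$$\gamma\prod_j\|a_j\|_2\ge c,\qquad \frac\gamma2\prod_j\|a_j\|_{p'}\le\|\Theta\|_{p'},$$

so $\prod_jt_j\le C\|\Theta\|_{p'}$. Let $k_j=\min\{|I_j|,\lceil(2t_j)^{1/\kappa}\rceil\}$, with $k_j=|I_j|$ if $\kappa=0$. Then $k_j^\kappa\le4t_j$.

Keeping the $k$ largest entries of a vector $a$ leaves an $\ell_2$ error of at most $k^{-\kappa}\|a\|_{p'}$. So the $k_j$ largest entries approximate $a_j$ within $\|a_j\|_2/2$. The net on their support contains a vector $u_j\ge0$ with $\langle u_j,a_j\rangle\ge\|a_j\|_2/2$.

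Let $k_l$ be the largest of the $k_j$, and $k$ the second largest. Then $k^{2\kappa}\le\prod_jk_j^\kappa\le C\|\Theta\|_{p'}$. Since the sign is constant on the cell, $\|\Theta[\mathbf u]\|_2\ge2^{-d}\gamma\prod_j\|a_j\|_2\ge c$. $\square$

We now prove the theorem. Since $|\mathcal U_k(I_j)|\le(5erN/k)^k$, a union bound gives $\alpha(\phi_n^a)\le Cmn^{-2}\ln n\to0$.

Suppose that some statistic in (5) has mean at least twice its threshold. Its variance is at most $2rN$ plus four times its mean. By Chebyshev's inequality, the test accepts with probability $O(1/\ln n)$.

Suppose that there is no such statistic, and put $E_B=\|\Theta_B\|_2^2$. We show that

$$\sum_BE_B\le CN_*. \tag{9}$$

Since $n^{-s'/d}\le\rho_n^*$, Lemma 2 then gives $\|f_0\|_2\le C\rho_n^*$, which proves the theorem.

For a box of scale $N$ with $E_B>0$, take $k$ from Lemma 3 and put $\vartheta=k/(rN)$ and $t=N/N_*$. Lemmas 2 and 3 give

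$$E_B\le CnN^{-2s'}k^{-4\kappa}\le CN_*t^{-2s_*}\vartheta^{-4\kappa}. \tag{10}$$

By Lemma 3 and our supposition, at least one of the following holds:

$$\text{(a)}\ \ E_B\le C\sqrt N\ln n,\qquad\qquad \text{(b)}\ \ E_B\le CN_*t\sqrt{\vartheta\ln(5e/\vartheta)}.$$

Note that $s'>2\kappa$. This is clear for $p\ge2$, and for $p<2$ we have $s'>d/2\ge1\ge2\kappa$.

For boxes satisfying (a), use (a) when $N\le N_*^{s_*/s'}$ and $E_B\le CnN^{-2s'}$ otherwise. As $s_*/s'<2$, their total is $O(N_*)$.

Boxes satisfying (b) with $t\le1$ also total $O(N_*)$. For $t>1$ put $\eta=(s'-2\kappa)/4$. If $\vartheta\le t^{-2-2\eta}$, then (b) gives $E_B\le CN_*t^{-\eta}\sqrt{\ln(et)}$. Otherwise (10) gives $E_B\le CN_*t^{-4\eta}$. Both bounds sum to $O(N_*)$ over dyadic scales, and (9) follows. $\square$

### Proofs of Theorems 3 and 4

The first lemma replaces the Sobolev constraint by a kernel of rank two.

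**Lemma 4** *For $x,y\ge0$,*

$$\chi(x)\chi(y)-\psi(x)\psi(y)\ge(1-\nu)(1+\nu-x-y). \tag{11}$$

*The vectors $\chi$ and $\chi+5\psi$ are nonnegative. For all real $c_1,c_2$,*

$$\|c_1\chi+c_2\psi\|_2^2\le A\big(c_1^2+\tfrac3{10}c_2^2\big),\qquad A=(1+o(1))(1-\nu)^2\,\frac{4s+1}{2s+1}\,b, \tag{12}$$

*as $b\to\infty$, uniformly in $s\in[s_1,s_2]$.*

*Proof of Lemma 4* There are four cases in (11), up to symmetry.

- For $x,y\le1$ it is an identity.
- For $x,y\ge1$ the number $-(1-\nu)^2$ lies between the two sides.
- For $x\ge1$ and $\nu\le y\le1$ the left side is $\psi(x)(\nu-y)$. Use $\psi(x)\le1-\nu$.
- For $x\ge1$ and $y<\nu$ the left side is the same. Use $\psi(x)\ge(1-\nu)\{1-(x-1)/\nu\}$.

Nonnegativity follows from $\nu\le1/5$.

The Gram matrix of $\chi,\psi$, divided by $2b$, converges to that of $\chi(t^{2s}),\psi(t^{2s})$ in $L^2(0,\infty)$. Its off-diagonal entry is $\int_0^1(1-t^{2s})(t^{2s}-\nu)\,dt=0$. Its diagonal entries are

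$$J_1=\frac{8s^2\nu}{2s+1},\qquad 0<J_2\le\nu\Big(1-\frac2{2s+1}+\nu+\frac1{6s}\Big),$$

where $\nu/(6s)$ bounds the integral over $t>1$. For $s\ge1$ we get $J_2/J_1\le(2s+0.1)/(8s^2)<0.27$, which gives (12). $\square$

The limiting Gram matrix is nonsingular, and weights have at most $3b$ nonzero entries. So for large $b$ every weight satisfies

$$\|g\|_2=1,\qquad \|g\|_\infty\le Cb^{-1/2},\qquad \|g\|_1\asymp\sqrt b. \tag{13}$$

**Lemma 5** *Let $\Theta$ have rank at most $R$. Let $\Lambda$ be the supremum of $\|D_g^{1/2}\Theta D_{g'}^{1/2}\|_{\rm op}^2$ over all weights with a given $(s,b)$. Then*

$$F:=\sum_{i,j}(\chi_i\chi_j-\psi_i\psi_j)\Theta_{ij}^2\le RA\Lambda .$$

*Proof of Lemma 5* Put $h=\chi+\psi\ge\frac45\chi$. Both $\chi$ and $\psi$ vanish where $h$ does, and we delete those coordinates. Take the reduced singular value decomposition $D_h^{1/2}\Theta D_h^{1/2}=U\Sigma V^\top$, and define

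$$H=U^\top D_{\psi/h}U,\qquad K=V^\top D_{\psi/h}V,\qquad [P,Q]=\operatorname{tr}(P\Sigma Q\Sigma).$$

Then $H,K\preceq I$ and $F=[I-H,I-K]-[H,K]$. In terms of positive and negative parts,

$$-[H,K]=-[H,K_+]-[H_+,K]+[H_+,K_+]-[H_-,K_-].$$

Here $[H_-,K_-]\ge0$, and $2[H_+,K_+]\le[H_+^2,I]+[I,K_+^2]$ by the Cauchy–Schwarz inequality. Hence $2F\le F_1+F_2$, where

$$F_1=[I-H,I-K]-2[H,K_+]+[I,K_+^2]$$

and $F_2$ is the same expression for $\Theta^\top$. It suffices to prove $F_1\le RA\Lambda$.

Expand the trace in an orthonormal eigenbasis of $K$, which has at most $R$ elements. An eigenvector $e$ with eigenvalue $\vartheta\le1$ contributes

$$\Phi=e^\top\Sigma U^\top D_{g/h}U\Sigma e,$$

where

$$g=c_1\chi+c_2\psi,\qquad c_1=1-\vartheta+\vartheta_+^2,\qquad c_2=-\vartheta_+(2-\vartheta_+).$$

Let $g'=c_1'\chi+c_2'\psi$ be nonnegative. Then $e$ is an eigenvector of $V^\top D_{g'/h}V$, with eigenvalue $\ell=c_1'(1-\vartheta)+c_2'\vartheta$. The vector $v=D_{g'/h}^{1/2}Ve$ satisfies

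$$\|v\|_2^2=\ell,\qquad D_{|g|}^{1/2}\Theta D_{g'}^{1/2}v=\ell\,D_{|g|/h}^{1/2}U\Sigma e .$$

The last vector has squared norm at least $\ell^2\Phi$. Therefore

$$\ell\,\Phi\le\Lambda\|g\|_2\|g'\|_2. \tag{14}$$

If $\vartheta\le3/5$, choose $c_1'=1-\vartheta$ and $c_2'=\frac{10}3\vartheta_+$. Then $0\le c_2'\le5c_1'$, so $g'\ge0$. Also $\ell=(1-\vartheta)^2+\frac{10}3\vartheta_+^2$. By (12),

$$\|g'\|_2^2\le A\ell,\qquad \|g\|_2^2\le A\{(1-\vartheta)^2+2\vartheta_+^2+\tfrac65\vartheta_+^2\}\le A\ell .$$

If $\vartheta>3/5$, choose $g'=\chi+5\psi$. Then $\ell=1+4\vartheta>3.4$. Since $|c_1|,|c_2|\le1$, (12) gives $\|g\|_2\|g'\|_2\le A\sqrt{1.3\times8.5}<3.4A$.

In both cases (14) yields $\Phi\le A\Lambda$. $\square$

The next lemma is the spectral phase transition, in a form that is uniform over deterministic signals. Comparison with noncrossing moments is a standard idea from free probability; see Bandeira et al. (2024) for general results of this kind. We give a direct proof.

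**Lemma 6** *Let $g,g'\ge0$ satisfy (13), and put $T=T(g,g')$.*

*(a) $T$ is a $Cb^{-1/2}$-Lipschitz function of $\Xi$. If $\Theta=0$, then $\mathbb ET\le1+Cb^{-1/2}$.*

*(b) For each $\epsilon\in(0,1)$ there is $\delta>0$ such that $\mathbb ET\ge1+\delta$ whenever $\operatorname{rank}\Theta\le\delta b$ and $\|D_g^{1/2}\Theta D_{g'}^{1/2}\|_{\rm op}\ge1+\epsilon$.*

*Proof of Lemma 6* Delete the coordinates of zero weight and write $G=\|g\|_1$, $G'=\|g'\|_1$.

(a) The Lipschitz bound follows from $a_i\le1/G'$ and $a_j'\le1/G$. For $\Theta=0$, $T$ is the supremum of $x^\top\Xi y$ subject to

$$\sum_i x_i^2/g_i+G'\|x\|_2^2\le1,\qquad \sum_j y_j^2/g_j'+G\|y\|_2^2\le1 .$$

With independent standard Gaussian $\xi_0,\xi,\xi'$, compare the processes

$$x^\top\Xi y+\|x\|_2\|y\|_2\,\xi_0\qquad\text{and}\qquad \|y\|_2\,\xi^\top x+\|x\|_2\,\xi'^\top y .$$

Their variances agree. The first covariance exceeds the second by

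$$(\|x\|_2\|\tilde x\|_2-x^\top\tilde x)(\|y\|_2\|\tilde y\|_2-y^\top\tilde y)\ge0 .$$

By Jensen's inequality and Slepian's lemma, $\mathbb ET$ is at most the expected supremum of the second process. Two applications of the Cauchy–Schwarz inequality bound that supremum by

$$\max\Big\{\sum_i g_i\xi_i^2/G,\ \sum_j g_j'\xi_j'^2/G'\Big\}^{1/2}.$$

By (13), its mean is at most $1+Cb^{-1/2}$.

(b) Let $X$ and $S$ be the symmetric dilations of $D_a^{1/2}\Xi D_{a'}^{1/2}$ and $D_a^{1/2}\Theta D_{a'}^{1/2}$, so that $T=\|X+S\|_{\rm op}$. If $\|S\|_{\rm op}>2$, Jensen's inequality gives the claim. Assume $\|S\|_{\rm op}\le2$.

*Step 1: moments of the noise.* By sign symmetry, $\mathbb EX^k$ is diagonal. All terms in Wick's formula are nonnegative. Keeping only the noncrossing pairings gives $\mathbb EX^k\succeq P_k$, where the nonnegative diagonal matrices $P_k$ satisfy

$$P_0=I,\qquad P_1=0,\qquad P_{k+2}=\sum_{i+j=k}\mathbb E[XP_iX]\,P_j .$$

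The matrix $\Gamma_0=\operatorname{diag}(g_i/a_i,\,g_j'/a_j')$ solves $\Gamma_0=I+\mathbb E[X\Gamma_0X]\Gamma_0$. By induction on the partial sums, $\sum_kP_k\preceq\Gamma_0$.

For $0<z<1$ write $P(z)=\sum_kz^kP_k=\operatorname{diag}(h_i/a_i,\,h_j'/a_j')$. Put

$$\Delta=G-z^2\sum_i h_i\in[0,G],\qquad \Delta'=G'-z^2\sum_j h_j'\in[0,G'].$$

The recursion gives $h_i=g_i/(1+g_i\Delta')$. Since $\sum_ig_i^2=1$,

$$\Delta\le(1-z^2)G+\sum_i(g_i-h_i)=(1-z^2)G+\Delta'-\Delta'^2\sum_i\frac{g_i^3}{1+g_i\Delta'} .$$

The last sum is at least $cb^{-1/2}$, because $\sum_i g_i^3\ge1/G$ and $g_i\Delta'\le C$. Adding the symmetric inequality gives $\Delta^2+\Delta'^2\le Cb(1-z)$. Thus $P(z)\succeq(1-C\sqrt{1-z})\Gamma_0$, and for every integer $J\ge1$,

$$\Gamma:=\sum_{k=0}^Jz^k\,\mathbb EX^k\succeq(1-C\sqrt{1-z}-z^J)\,\Gamma_0 .$$

Fix $z$ and then $J$, depending only on $\epsilon$ and the constants in (13), so that

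$$\Gamma\succeq\Gamma_0/(1+\epsilon/4),\qquad z(1+\epsilon)\ge1+3\epsilon/4 .$$

*Step 2: a trial vector.* The matrix $\Gamma_0^{1/2}S\Gamma_0^{1/2}$ is the dilation of $D_g^{1/2}\Theta D_{g'}^{1/2}$. So there is $v$ with $v^\top\Gamma_0^{-1}v=1$ and $v^\top Sv\ge1+\epsilon$. Put

$$u=\Gamma^{-1}v,\qquad w=\sum_{k=0}^Jz^kX^ku .$$

Then $\mathbb Ew=v$. Since $\Gamma\succeq I$, we have $\|u\|_2^2\le u^\top v\le1+\epsilon/4$. As every $\mathbb EX^k$ is positive semidefinite,

$$\mathbb E\,w^\top(I-zX)w=u^\top v-z^{J+1}\,\mathbb E\,w^\top X^{J+1}u\le1+\epsilon/4 .$$

By (a), each fixed moment of $\|X\|_{\rm op}$ is bounded. Hence $\mathbb E\|w\|_2^4\le C$, and the Poincaré inequality gives $\|\operatorname{Cov}w\|_{\rm op}\le C/b$. With $R=\operatorname{rank}\Theta\ge1$, the nuclear norm of $S$ is at most $4R$. So $\mathbb E\,w^\top Sw\ge1+\epsilon-CR/b$.

Using $\operatorname{Var}T\le C/b$, we conclude that

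$$(1-z\,\mathbb ET)\,\mathbb E\|w\|_2^2-Cb^{-1/2}\le\mathbb E\,w^\top\{I-z(X+S)\}w\le-\epsilon/2+CR/b .$$

If $R/b$ is small enough, this forces $\mathbb ET>1/z$. $\square$

*Proof of Theorem 3* Write $\rho^\circ=\rho_n^\circ(s)$. Formula (6) is equivalent to the existence of $b_n=b_n(s)$ with

$$\frac{n(\rho^\circ)^2}{\sigma^2}=\frac{4s+1}{2s+1}\,Rb_n,\qquad 2\nu(2\pi b_n)^{2s}(\rho^\circ)^2=M^2. \tag{15}$$

In particular $b_n\asymp(n/R)^{1/(2s+1)}$. All estimates below are uniform in $s\in[s_1,s_2]$.

*Part (i).* Under additivity, Lemma 6(a) shows that each statistic exceeds $1+1/\ln n$ with probability at most $\exp(-c\ln^2n)$. Thus $\alpha(\phi_n^\circ)\to0$.

Let $\|f_0\|_2\ge(1+\epsilon)\rho^\circ$, and put $E=n\|f_0\|_2^2/\sigma^2$ and $b=\lceil b_n\rceil$. For large $n$, this $b$ lies in $[\ln^4n,m/4]$. A discrete Fourier coefficient is the sum of the true coefficients at congruent frequencies. Since $\sum_{k\in\mathbb Z^2\setminus\{0\}}|k|^{-2s}<\infty$, the Cauchy–Schwarz inequality gives

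$$\|\Theta-\sqrt n\,\theta/\sigma\|_2\le C\sqrt n\,m^{-s}\to0$$

on the observed indices. The kernel in Lemma 5 is bounded and vanishes outside those indices. By (11) and (15),

$$F\ge(1-\nu)\Big\{(1+\nu)E-\frac{nM^2}{\sigma^2(2\pi b)^{2s}}\Big\}-o(E)\ge\{(1-\nu)^2-o(1)\}E .$$

By (12) and (15), $RA=(1+o(1))(1-\nu)^2n(\rho^\circ)^2/\sigma^2$. Lemma 5 therefore gives

$$\Lambda\ge(1-o(1))\,\|f_0\|_2^2/(\rho^\circ)^2 .$$

Rounding $s$ and the angles to the grid changes each weight by $O(b^{-1/2}/n)$ in supremum norm. It changes the squared spectral norm by $O(E/(bn))=o(\Lambda)$. For large $n$, some pair on the grid thus satisfies the hypothesis of Lemma 6(b) with $\epsilon/2$. By concentration, the acceptance probability is at most $e^{-cb}$.

*A prior for (ii) and (iii).* Assume $R\le\ln n$. Fix a large integer $K$ and put $b_0=\lfloor b_n/K\rfloor$. For $k=1,\dots,K-1$ let

$$I_k=\{i:kb_0<\omega_i\le(k+1)b_0\},\qquad \pi_k\propto1-(k/K)^{2s},\qquad \sum_k\pi_k=1 .$$

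Take independent, uniformly distributed $2b_0\times R$ matrices $U_k$ with orthonormal columns. Let $U$ equal $\sqrt{\pi_k}\,U_k$ on the rows $I_k$ and zero elsewhere. Let $V$ be an independent copy of $U$, and set

$$\theta=(1-\epsilon)\rho^\circ R^{-1/2}UV^\top .$$

The resulting $f_0$ has rank $R$ and norm $(1-\epsilon)\rho^\circ$. Its frequencies are below $m/2$, so there is no aliasing. Its squared Sobolev norm is at most

$$2(1-\epsilon)^2(\rho^\circ)^2(2\pi b_n)^{2s}\sum_k\pi_k\{(k+1)/K\}^{2s}.$$

The sum tends to $\nu$ as $K\to\infty$. By (15), $f_0\in W^s(M)$ for large $K$.

A standard Gaussian $2b_0\times R$ matrix can be written as $G=U_k(G^\top G)^{1/2}$, with independent factors. Hence $\mathbb E(G\mid U_k)=c_0U_k$, where $c_0\ge\sqrt{2b_0}-\sqrt R$. Jensen's inequality gives $\mathbb Ee^{\langle W,U_k\rangle}\le\exp\{\|W\|_2^2/(2c_0^2)\}$. Conditioning on $U$, we see that $U^\top\tilde U$ satisfies the hypothesis of Lemma 1 with $\varsigma=\sum_k\pi_k^2/c_0^2$.

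We have $\langle\Theta,\tilde\Theta\rangle=\lambda^2\langle U^\top\tilde U,V^\top\tilde V\rangle$, where by (15)

$$\lambda^2=(1-\epsilon)^2\,\frac{4s+1}{2s+1}\,b_n .$$

Also $K\sum_k\pi_k^2\to2(2s+1)/(4s+1)$ as $K\to\infty$. Thus $\lambda^2\varsigma\le1-\epsilon$ for a large fixed $K$ and all large $n$. Lemma 1 yields

$$\mathbb E_0L^2\le\epsilon^{-R^2/2}. \tag{16}$$

Part (iii) follows from (16) and the second inequality in (7).

For (ii), note that $\ln b_n(s)$ is continuous in $s$ and ranges over an interval of length at least $c\ln n$. We can therefore choose $J\ge c\ln n$ values of $s$ whose bandwidths differ pairwise by a factor of at least $2K$. The corresponding priors occupy disjoint coordinates, so their likelihood ratios are independent under $f=0$. Their average $\bar L$ satisfies

$$\mathbb E_0\bar L^2-1\le C\epsilon^{-R^2/2}/\ln n. \tag{17}$$

This tends to zero when $R^2=o(\ln\ln n)$, and (7) proves (ii). $\square$

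*Proof of Theorem 4* For the lower bound, use the last construction with $\epsilon=1/2$ and rank $\min\{R,\lfloor\sqrt{\ln\ln n}\rfloor\}$. The right side of (17) is then at most $C(\ln n)^{(\ln2)/2-1}$, which tends to zero.

For the upper bound, put $x=2\ln\ln n$. Reject if $\phi_n^\circ$ rejects or if, for some dyadic $b\le m/4$,

$$\sum_{\omega_i,\omega_j\le b}(Z_{ij}^2-1)>4b\sqrt x+2x .$$

This addition is a multiple chi-square test in the manner of Spokoiny (1996), and its size is $O(1/\ln n)$.

If $R\le\sqrt{\ln\ln n}$, Theorem 3(i) applies. Otherwise choose a dyadic $b\asymp(n/\sqrt x)^{1/(2s+1)}$, so that $b^{-s}\asymp\bar\rho_n(s)$ and $nb^{-2s}\asymp b\sqrt x$. Truncation and aliasing change $\theta$ by $O(b^{-s})$. For $\|f_0\|_2\ge c\bar\rho_n(s)$ with large $c$, the mean of the statistic is therefore at least twice its threshold. By Chebyshev's inequality, the acceptance probability is $O(1/x)$. $\square$
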